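\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand\E{{\mathbb E}}
\renewcommand\Pr{{\mathbb P}}
\newcommand\norm[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{{\mathrm e}}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Reduction to dimension one for vector-valued martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that every discrete-time martingale in a Hilbert space, started
at zero, is dominated by a real martingale whose differences have
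exactly the same norms. The domination holds, with the factor $4$, for
all nonnegative nondecreasing convex functions of the norm. Hence every
log-concave tail bound for real martingales whose hypotheses involve
only the sizes of the differences holds in Hilbert space at the same
threshold, up to the factor $4\e$. We also characterize the separable
Banach spaces in which all such tail bounds hold up to a constant
factor: it is necessary and sufficient that the Gaussian bound for
bounded differences does. These spaces include $L_p$ and the Schatten
classes for $2\le p<\infty$, and all finite-dimensional normed spaces.
\end{abstract}

\maketitle

\section{Introduction}

Consider a martingale $(M_n)_{n\ge0}$ on a filtered probability space
$(\Omega,\F,(\F_n),\Pr)$, with values in a separable real Banach space
$\X\ne\{0\}$. All our martingales start at zero, and we write
$X_k=M_k-M_{k-1}$. If $\X$ is Euclidean and $\norm{X_k}\le a_k$ for
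some constants $a_k$, then $\norm{M_n}$ obeys the Azuma--Hoeffding
inequality, by a theorem of Pinelis \cite{Pin94}. Ju\v{s}kevi\v{c}ius
and \v{S}ileikis \cite[Theorem 1]{JS} recently proved the finer bound
\begin{equation}\label{eq:JS}
 \Pr(\norm{M_n}\ge x)\le \frac{2\e^3}{9}\,\Pr(|Z_n|\ge x),
 \qquad x\ge0,
\end{equation}
where $Z_n\sim N(0,a_1^2+\dots+a_n^2)$. Both results say that one
particular inequality for real martingales is equally good for vectors.
Our purpose is to show that there is a general principle behind them,
and to determine the spaces in which it operates.

Enlarge the probability space by variables $U_0,U_1,\dots$ that are
uniform on $[0,1]$ and independent of each other and of $\F$. Put
$\G_k=\F_k\vee\sigma(U_0,\dots,U_k)$, and let $\E_U$ denote integration
over the new variables with $\omega\in\Omega$ fixed. A \emph{signing}
of $M$ is a real $(\G_k)$-martingale $N$ such that
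\[
 |N_k-N_{k-1}|=\norm{X_k}\qquad\text{for all }k\ge1 .
\]
The conditional law of $|N_k-N_{k-1}|$ given $\G_{k-1}$ is then that of
$\norm{X_k}$ given $\F_{k-1}$. So a signing inherits, with the same
parameters, any hypothesis on the sizes of the differences, such as
boundedness, a bound on the quadratic variation, or bounds on
conditional moments and tails.

Our first result reduces Hilbert space to the real line. We state it in
the setting of \cite{Pin94}, where $\X$ is called \emph{$(2,D)$-smooth}
if
\[
 \norm{x+y}^2+\norm{x-y}^2\le2\norm x^2+2D^2\norm y^2,\qquad x,y\in\X .
\]
Necessarily $D\ge1$, and Hilbert spaces have $D=1$.

\begin{theorem}\label{thm:main}
Let $\X$ be $(2,D)$-smooth. Every $\X$-valued martingale $M$ has four
signings $N^1,\dots,N^4$ such that, pointwise on $\Omega$,
\begin{equation}\label{eq:four}
 \norm{M_n}\le D\,\E_U\max_{1\le i\le4}|N^i_n|\qquad\text{for all }n .
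\end{equation}
Moreover, $M$ has a single signing $N$ such that, pointwise on $\Omega$,
\begin{equation}\label{eq:convex}
 f(\norm{M_n})\le 4\,\E_U f(D|N_n|)
\end{equation}
for all $n$ and all nondecreasing convex functions
$f:[0,\infty)\to[0,\infty)$.
\end{theorem}

In a Hilbert space we thus have $\E f(\norm{M_n})\le4\,\E f(|N_n|)$. It
is essential that the constant stands outside $f$, since a constant
inside would change the exponent of a deviation inequality.

To pass to tails, call $Q:\R\to[0,\infty)$ a \emph{log-concave bound}
if it is log-concave, nonincreasing, left-continuous and tends to $0$
at $+\infty$. The next statement covers fixed times, maxima, crossings
of random boundaries and self-normalized ratios.

\begin{theorem}\label{thm:tails}
Let $\X$, $M$ and $N$ be as in Theorem~\ref{thm:main}. Given random
variables $b_n\in(-\infty,\infty]$ and $v_n\in(0,\infty)$ on $\Omega$,
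put
\[
 V=\sup_n\frac{\norm{M_n}-b_n}{v_n},\qquad
 V'=\sup_n\frac{D|N_n|-b_n}{v_n}.
\]
Then for all $x\in\R$ and $t>0$,
\begin{equation}\label{eq:integrated}
 \Pr(V\ge x)\le\frac4t\int_{x-t}^\infty\Pr(V'\ge y)\,dy .
\end{equation}
If $Q$ is a log-concave bound and $\Pr(V'\ge y)\le Q(y)$ for all
$y\in\R$, then
\[
 \Pr(V\ge x)\le4\e\,Q(x)\qquad\text{for all }x\in\R .
\]
\end{theorem}

Next we ask which other spaces admit a transfer of tail bounds with no
factor such as $D$ in the threshold. Let $C(\X)\le\infty$ be the least
$C$ with the following property: whenever $M$ is an $\X$-valued
martingale, $n\ge1$, and $Q$ is a log-concave bound such that
$\Pr(|N_n|\ge y)\le Q(y)$ for all $y$ and all signings $N$ of $M$, we
have
\[
 \Pr(\norm{M_n}\ge x)\le C\,Q(x)\qquad\text{for all }x .
\]
Let $K(\X)\le\infty$ be the least $K$ such that
\[
 \E\,\e^{\norm{M_n}}\le K\exp\Bigl(\frac12\sum_{k=1}^na_k^2\Bigr)
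\]
for all $n$, all constants $a_k$ and all $\X$-valued martingales with
$\norm{X_k}\le a_k$. It turns out that one inequality decides the fate
of all the others.

\begin{theorem}\label{thm:banach}
For a separable Banach space $\X$ the following are equivalent.
\begin{enumerate}
\item[(i)] $C(\X)<\infty$.
\item[(ii)] Inequality \eqref{eq:JS} holds for all $\X$-valued
martingales with $\norm{X_k}\le a_k$, with some constant depending only
on $\X$ in place of $2\e^3/9$.
\item[(iii)] $K(\X)<\infty$.
\end{enumerate}
In this case, writing $K=K(\X)$, we have
$K/9\le C(\X)\le\e^2K(1+\ln K)$.
\end{theorem}

\begin{proposition}\label{prop:examples}
The constant $K(\X)$ is at most
\begin{enumerate}
\item[(a)] $2\e^{(p-2)/2}$, if $\X$ is an $L_p$-space or the Schatten
$p$-class, $2\le p<\infty$;
\item[(b)] $2\min(d,d')$, if $\X$ is the space of $d\times d'$ matrices
with the operator norm;
\item[(c)] $\e^d$, if $\X$ is any normed space of dimension $d$.
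\end{enumerate}
\end{proposition}

As one application, we obtain vector forms of Bentkus' refinement
\cite{Ben04} of the Bennett--Hoeffding inequality.

\begin{corollary}\label{cor:bentkus}
Suppose that $\norm{X_k}\le b$ and
$\E[\norm{X_k}^2\mid\F_{k-1}]\le s_k^2$ almost surely, where $b$ and
$s_k$ are constants and $s^2=\frac1n\sum_{k\le n}s_k^2\in(0,b^2]$. Let
$S_n$ be a sum of $n$ independent centered variables with values in
$\{-s^2/b,\,b\}$, and let $Q^\circ$ be the least log-concave majorant of
$x\mapsto\Pr(S_n\ge x)$. Then for all $x$,
\begin{align*}
 \Pr(\norm{M_n}\ge Dx)&\le4\e^3\,Q^\circ(x)
   &&\text{if $\X$ is $(2,D)$-smooth},\\
 \Pr(\norm{M_n}\ge x)&\le\e^4K(1+\ln K)\,Q^\circ(x)
   &&\text{if }K=K(\X)<\infty .
\end{align*}
\end{corollary}

At the atoms of $S_n$ we have $Q^\circ(x)=\Pr(S_n\ge x)$. At these
points the second bound, and the first one when $D=1$, are therefore the
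best possible in terms of $n$, $b$ and $s$, up to the constant in front.

In Section~2 we review earlier reductions and give examples that delimit
our statements. Sections~3 and~4 develop the tools for
Theorems~\ref{thm:main} and~\ref{thm:banach}, respectively. The results
stated above are derived in Section~5.

\section{Difficulties in dimension one}

The closest predecessor of Theorem~\ref{thm:main} is the theorem of
Kallenberg and Sztencel \cite{KS}; see
\cite[Proposition 5.8.3]{KW} for discrete time. It replaces a martingale
in Hilbert space by a planar one, preserving the norms of the martingale
and of its differences. Ding, Lee and Peres \cite{DLP} gave a planar
reduction for uniformly smooth spaces, at the cost of constants; see
also \cite{Luo}. One can go on from the plane to the line by taking
coordinates, but this divides the threshold by $\sqrt2$. Rakhlin and
Sridharan \cite{RS} bound $\norm{M_n}$ pathwise by a real martingale
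plus a term of order $(\sum_k\norm{X_k}^2)^{1/2}$. Both losses cost an
unbounded factor in a Gaussian tail.

Sharp bounds have accordingly been extended one at a time, through
special test functions. Pinelis \cite{Pin94} works with the hyperbolic
cosine. Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{JS} show that in a
Euclidean space the condition $\norm{X_k}\le a_k$ implies
\begin{equation}\label{eq:JSmoments}
 \E f(\norm{M_n})\le\E f(|a_1\xi_1+\dots+a_n\xi_n|)
\end{equation}
for even convex $f$ with convex second derivative. Here and below the
$\xi_k$ are independent fair signs. Our starting point is their
comparison of one vector step with a two-point radial step. Hayes
\cite{Hay} had noticed that \eqref{eq:JSmoments} fails for
$f(t)=\e^{\lambda t}$. Since \eqref{eq:JSmoments} holds on the line for
all nondecreasing convex $f$, Theorem~\ref{thm:main} shows that for such
$f\ge0$ it never fails by more than a factor of $4$.

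Three examples explain the form of our results.

\smallskip
\emph{A constant is needed in \eqref{eq:convex}.} For
$M_2=\xi_1e_1+\xi_2e_2$ in the Euclidean plane we have
$\norm{M_2}=\sqrt2$. Every signing is a simple random walk, so
$\E|N_2|=1$. Thus the best constant for Hilbert spaces lies in
$[\sqrt2,4]$. We do not know its value.

\smallskip
\emph{Convexity cannot be dropped.} Fix $n\ge2$ and put
$\delta_k=2^{k-n-1}$. In the Euclidean plane let $X_k=\xi_kw_k$, where
the $w_k$ are predictable unit vectors and $w_1=e_1$. For $k\ge2$, the
cosine of the angle between $w_k$ and $M_{k-1}$ is $1-\delta_k$ if
$\xi_j=1$ for all $2\le j<k$, and it is $1$ otherwise. If $\xi_k$ is the
only negative sign among $\xi_2,\dots,\xi_n$, then
\[
 \norm{M_n}\ge n-2+\delta_k-\sum_{2\le j<k}\delta_j>n-2 .
\]
Hence $\Pr(\norm{M_n}>n-2)\ge(n-1)2^{1-n}$, whereas
$\Pr(|N_n|>n-2)=2^{1-n}$ for every signing. So the tails themselves
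cannot be compared with any absolute constant.

\smallskip
\emph{The conditions of Theorem~\ref{thm:banach} are not preserved by
renorming.} On $\R\oplus\ell_2$ consider
\[
 \norm{(t,z)}=\max\bigl(|t|,\ \norm z_2,\ \sup\nolimits_i|t-2z_i|\bigr),
\]
which is equivalent to a Hilbert norm. The vectors $h_i=(1,e_i)$ have
norm one. Let $g_1,\dots,g_m$ be independent standard Gaussian
variables. Approximating them by Rademacher sums and using Fatou's
lemma, we get
\[
 K(\X)\,\e^{m/2}\ge\E\,\e^{\norm{\sum_ig_ih_i}}
 \ge\E\,\e^{\sum_ig_i-2\min_ig_i}
 =\e^{m/2-2}\,\E\,\e^{-2\min_ig_i}.
\]
Letting $m\to\infty$ gives $K(\X)=\infty$.

\smallskip
We also note that a signing need not inherit independence of the
differences. For matrices, our results involve the norms $\norm{X_k}$,
and not the finer matrix variance of \cite{Tro}.

The first example displays the main obstacle. A step orthogonal to
$M_{k-1}$ increases the norm with certainty, and the mean of a real walk
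away from the origin cannot imitate this. However, the walk spreads out
during such a step, and so the larger of two independent copies of it
does gain on average. We shall prove that this gain is always
sufficient, provided that a step of size $a$ never leaves the walk below
the level $a$. That proviso is enforced by giving each copy a partner
which makes the opposite moves. This accounts for the four martingales.

\section{Inequalities for the maximum of two independent copies}

Theorem~\ref{thm:main} uses the geometry of $\X$ only through a
one-sided law of cosines. We isolate this in the following statement.

\begin{theorem}\label{thm:radial}
Let $(R_k)_{k\ge0}$, $(a_k)_{k\ge1}$ and $(\zeta_k)_{k\ge1}$ be real
$(\F_k)$-adapted processes with $R_0=0$, $R_k\ge0$, $\E a_k<\infty$ and
$\E[\zeta_k\mid\F_{k-1}]=0$. Suppose that, pointwise on $\Omega$,
\begin{equation}\label{eq:cosines}
 |\zeta_k|\le a_k,\qquad R_k^2\le R_{k-1}^2+2R_{k-1}\zeta_k+a_k^2 .
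\end{equation}
Then there are real $(\G_k)$-martingales $N^1,\dots,N^4$, not depending
on $U_0$, such that $|N^i_k-N^i_{k-1}|=a_k$ for all $i,k$ and, pointwise
on $\Omega$,
\[
 R_n\le\E_U\max_{1\le i\le4}|N_n^i|\qquad\text{for all }n .
\]
\end{theorem}

Two lemmas precede the proof. For a bounded random variable $Y\ge0$ with
an independent copy $Y'$, define
\[
 T(Y)=\E\max(Y,Y')=\int_0^\infty\bigl(1-\Pr(Y\le t)^2\bigr)\,dt .
\]
The functional $T$ is monotone and positively homogeneous, and it
commutes with adding a nonnegative constant. The heart of the argument
is Lemma~\ref{lem:step}, which says that $T$ obeys the law of cosines in
the direction opposite to \eqref{eq:cosines}.

\begin{lemma}\label{lem:partition}
If $0=F_{-1}\le F_0\le\dots\le F_m=1$, then
\[
 \sum_{j=0}^m(F_j-F_{j-1})\sqrt{2-F_{j-1}^2-F_j^2}\ \ge\ 1 .
\]
\end{lemma}

\begin{proof}
Let $0\le u\le v\le1$ and $s=\sqrt{2-u^2-v^2}$. The function
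$g(t)=\sqrt{s^2+t^2}-s$ is convex and vanishes at $0$, so
$v\,g(u)\le u\,g(v)$. As $s^2+u^2=2-v^2$ and $s^2+v^2=2-u^2$, this reads
\[
 (v-u)\sqrt{2-u^2-v^2}\ \ge\ v\sqrt{2-v^2}-u\sqrt{2-u^2}.
\]
Take $(u,v)=(F_{j-1},F_j)$ and sum over $j$. The right-hand sides
telescope to $1$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $Y\ge0$ be bounded, let $a\ge0$, and let $\eta\in\{-1,1\}$ be
independent of $Y$ with $\E\eta=c$. Then $Y^*=\max(Y+a\eta,\,a)$
satisfies
\begin{equation}\label{eq:step}
 T(Y^*)\ge\sqrt{T(Y)^2+2ac\,T(Y)+a^2}.
\end{equation}
\end{lemma}

\begin{proof}
The case $a=0$ is trivial, so by homogeneity we take $a=1/2$. Put
$p=\Pr(\eta=1)$ and $q=1-p$, so that $c=p-q$. By continuity we may
assume that $p>0$. With $\beta=(1-\eta)/2\in\{0,1\}$ we have
\[
 Y^*=\tfrac12+(Y-\beta)_+ .
\]

We first reduce to integer values. For $\theta\in[0,1)$ let
$Y_\theta=\lfloor Y+\theta\rfloor$. The map
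$t\mapsto\lfloor t+\theta\rfloor$ fixes $0$ and commutes with maxima and
with integer shifts. Therefore
$(Y_\theta-\beta)_+=\lfloor(Y-\beta)_++\theta\rfloor$. Since
$\int_0^1\lfloor t+\theta\rfloor\,d\theta=t$, it follows that
\[
 T(Y)=\int_0^1T(Y_\theta)\,d\theta,\qquad
 T(Y^*)=\int_0^1T\bigl((Y_\theta)^*\bigr)\,d\theta .
\]
The right-hand side of \eqref{eq:step} equals
$\sqrt{(T(Y)+c/2)^2+pq}$, which is a convex function of $T(Y)$. By
Jensen's inequality, it suffices to prove \eqref{eq:step} for each
$Y_\theta$.

Assume then that $Y$ takes values in $\{0,\dots,m\}$. Write
$\pi_j=\Pr(Y=j)$, $F_j=\Pr(Y\le j)$ and
$\tau=T(Y)=\sum_{j\ge0}(1-F_j^2)$. Put $\ell_0=p$ and $\ell_j=1$ for
$j\ge1$, and let
\[
 \kappa=\sum_{j=0}^m\frac{\pi_j^2}{\ell_j}.
\]
For $j\ge0$ we have $\Pr((Y-\beta)_+\le j)=pF_j+qF_{j+1}$ and
\[
 (pF_j+qF_{j+1})^2=pF_j^2+qF_{j+1}^2-pq\,\pi_{j+1}^2 .
\]
Summing over $j$, and using $F_0=\pi_0$ and $\frac12-q=\frac c2$, we
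obtain
\[
 T(Y^*)=\tfrac12+\tau-q(1-F_0^2)+pq\sum_{j\ge1}\pi_j^2
 =\tau+\frac c2+pq\,\kappa .
\]
Consequently
\[
 T(Y^*)^2-\Bigl(\tau+\frac c2\Bigr)^2-pq
 =pq\,\bigl[\kappa\,(2\tau+c+pq\,\kappa)-1\bigr],
\]
and we have to show that the bracket is nonnegative. Since
$pq\,\kappa\ge qF_0^2$,
\begin{align*}
 2\tau+c+pq\,\kappa
 &\ge p+(1+p)(1-F_0^2)+2\sum_{j\ge1}(1-F_j^2)\\
 &=\sum_{j=0}^m\ell_j\,(2-F_{j-1}^2-F_j^2).
\end{align*}
The Cauchy--Schwarz inequality and Lemma~\ref{lem:partition} now give
\[
 \kappa\,(2\tau+c+pq\,\kappa)
 \ge\Bigl(\sum_{j=0}^m\pi_j\sqrt{2-F_{j-1}^2-F_j^2}\Bigr)^2\ge1 .
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
Let $c_k=\zeta_k/a_k\in[-1,1]$, with $c_k=0$ when $a_k=0$. For $k\ge1$,
split $U_k$ into two independent uniform variables. Comparing them with
$(1+c_k)/2$ produces $\G_k$-measurable signs $\eta_k$ and $\eta_k'$. For
fixed $\omega$ all the signs $\eta_1,\eta_1',\eta_2,\eta_2',\dots$ are
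independent, and $\E_U\eta_k=\E_U\eta_k'=c_k$. Integrating first over
$U_k$, we find that
\begin{equation}\label{eq:mds}
 \E[a_k\eta_k\mid\G_{k-1}]=\E[\zeta_k\mid\G_{k-1}]
 =\E[\zeta_k\mid\F_{k-1}]=0,
\end{equation}
and likewise for $\eta_k'$.

Set $\sgn0=1$ and define $N^1$ and $N^2$ recursively, starting from
zero. At time $k$, let $i\in\{1,2\}$ be the smallest index maximizing
$|N^i_{k-1}|$, and let $j$ be the other index. Put
\[
 N^i_k=N^i_{k-1}+\sgn(N^i_{k-1})\,a_k\eta_k,\qquad
 N^j_k=N^j_{k-1}-\sgn(N^j_{k-1})\,a_k\eta_k .
\]
Each difference is $a_k\eta_k$ multiplied by a $\G_{k-1}$-measurable
sign. By \eqref{eq:mds}, $N^1$ and $N^2$ are martingales, and their
differences have modulus $a_k$. Define $N^3$ and $N^4$ in the same way
from the signs $\eta_k'$.

Let $Y_k=\max(|N^1_k|,|N^2_k|)$. If $\eta_k=1$, then
$|N_k^i|=Y_{k-1}+a_k$. If $\eta_k=-1$, then $|N^i_k|\ge Y_{k-1}-a_k$ and
$|N^j_k|=|N^j_{k-1}|+a_k\ge a_k$. In both cases
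\begin{equation}\label{eq:team}
 Y_k\ge\max(Y_{k-1}+a_k\eta_k,\ a_k).
\end{equation}

Now fix $\omega$, so that $R_k$, $a_k$ and $c_k$ are numbers, and
evaluate $T$ with respect to $\E_U$. The variable
$\max(|N^3_n|,|N^4_n|)$ is an independent copy of $Y_n$, whence
$\E_U\max_i|N^i_n|=T(Y_n)$. We prove by induction that $T(Y_k)\ge R_k$.
This is clear for $k=0$. Suppose that $\tau=T(Y_{k-1})\ge R_{k-1}$, and
let $P(r)=r^2+2a_kc_kr+a_k^2$. By \eqref{eq:team} we have
$T(Y_k)^2\ge a_k^2=P(0)$. As $\eta_k$ is independent of $Y_{k-1}$,
inequality \eqref{eq:team} and Lemma~\ref{lem:step} also give
$T(Y_k)^2\ge P(\tau)$. Since $P$ is convex and $R_{k-1}\in[0,\tau]$, we
conclude from \eqref{eq:cosines} that
\[
 T(Y_k)^2\ge\max\bigl(P(0),P(\tau)\bigr)\ge P(R_{k-1})\ge R_k^2 .
 \qedhere
\]
\end{proof}

\section{Inequalities for convex majorants in Banach spaces}

In a general space the law of cosines is replaced by a differential
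inequality. Call a continuous convex function $\Psi:\X\to\R$ a
\emph{majorant} if $\Psi(x)\ge\e^{\norm x}$ for all $x$ and if, for
every $x$ and every unit vector $y$, the function $\psi(t)=\Psi(x+ty)$
satisfies $\psi''\le\psi$ in the sense of distributions.

We shall use the following observation several times. Let
$(x,y)\mapsto u_x(y)$ be a Borel function on $\X\times\X$ which is
linear in $y$ and satisfies $|u_x(y)|\le\norm y$. Approximating $X_k$ by
simple functions shows that
\begin{equation}\label{eq:linear}
 \E[u_{M_{k-1}}(X_k)\mid\F_{k-1}]
 =u_{M_{k-1}}\bigl(\E[X_k\mid\F_{k-1}]\bigr)=0 .
\end{equation}

\begin{lemma}\label{lem:ode}
A majorant $\Psi$ is Gateaux differentiable. The functionals
$u_x=\Psi'(x)/\Psi(x)$ have norm at most one, the map
$(x,y)\mapsto u_x(y)$ is Borel, and for $a>0$ and $\norm y\le a$,
\begin{equation}\label{eq:ode}
 \Psi(x+y)\le\Psi(x)\Bigl(\cosh a+\frac{u_x(y)}{a}\sinh a\Bigr).
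\end{equation}
\end{lemma}

\begin{proof}
The function $\psi(t)=\Psi(x+ty)$ satisfies $0\le\psi''\le a^2\psi$, so
it has a locally Lipschitz derivative. A continuous convex function
which is differentiable along every line is Gateaux differentiable. The
map $(x,y)\mapsto\Psi'(x)y$ is Borel, being a pointwise limit of
continuous difference quotients. Integration by parts gives
\[
 \psi(1)=\psi(0)\cosh a+\psi'(0)\frac{\sinh a}{a}
 +\int_0^1(\psi''-a^2\psi)(t)\,\frac{\sinh(a(1-t))}{a}\,dt .
\]
The integral is nonpositive, which proves \eqref{eq:ode}. For a unit
vector $y$, apply \eqref{eq:ode} to $\pm ay$. As $\Psi>0$, we get
$|u_x(y)|\le\coth a$ for every $a>0$, and so $\norm{u_x}\le1$.
\end{proof}

The construction in the next proof follows Burkholder's method of
extremal functions \cite{Bur}.

\begin{lemma}\label{lem:majorant}
Every majorant satisfies $\Psi(0)\ge K(\X)$. Conversely, if
$K(\X)<\infty$, then there is a majorant with $\Psi(0)\le K(\X)$.
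\end{lemma}

\begin{proof}
Let $\Psi$ be a majorant and $\norm{X_k}\le a_k$. By \eqref{eq:ode} and
\eqref{eq:linear}, $\E\Psi(M_k)\le\cosh(a_k)\,\E\Psi(M_{k-1})$. Since
$\cosh a\le\e^{a^2/2}$, the first assertion follows.

Suppose that $K=K(\X)<\infty$. Fix an integer $m\ge1$, put $a=1/m$, and
define
\[
 W_0(x)=\e^{\norm x},\qquad
 W_{j+1}(x)=\sup_{\norm y=1}\frac{W_j(x+ay)+W_j(x-ay)}{2\cosh a}.
\]
By induction, $W_j$ is finite and convex, and $\ln W_j$ is
$1$-Lipschitz. If a functional $\varphi$ of norm one attains its norm at
a unit vector $y$, then using this $y$ at every step gives
$W_j\ge\e^{\varphi}$. By the Hahn--Banach theorem,
$W_j(x)\ge\e^{\norm x}$.

The number $W_j(0)\cosh^ja$ is the supremum of $\E\,\e^{\norm{M_j}}$
over dyadic martingales whose differences have norm $a$. As
$\ln\cosh a\ge a^2/2-a^4/12$, we obtain
\[
 W_j(0)\le K\e^{ja^4/12}\le K\e^{1/m},\qquad 0\le j\le m^3 .
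\]
Let $\Psi_m=m^{-3}\sum_{0\le j<m^3}W_j$. This function is convex, its
logarithm is $1$-Lipschitz, $\Psi_m(x)\ge\e^{\norm x}$ and
$\Psi_m(0)\le K\e^{1/m}$. Also
$W_{m^3}(x)\le\e K\e^{\norm x}\le\e K\Psi_m(x)$. For a unit vector $y$,
the recursion therefore yields
\begin{align*}
 \Psi_m(x+ay)+\Psi_m(x-ay)
 &\le2\cosh(a)\bigl(\Psi_m(x)+a^3W_{m^3}(x)\bigr)\\
 &\le\bigl(2+a^2+O(a^3)\bigr)\Psi_m(x),
\end{align*}
where the implied constant depends only on $K$.

Since $\X$ is separable, a subsequence of $(\Psi_m)$ converges uniformly
on compact sets to a continuous convex function $\Psi$ with
$\Psi(x)\ge\e^{\norm x}$ and $\Psi(0)\le K$. In the last inequality,
subtract $2\Psi_m(x)$, divide by $a^2$, and integrate along a line in
the direction $y$ against a nonnegative test function. Passing to the
limit gives $\psi''\le\psi$ on this line. Thus $\Psi$ is a majorant.
\end{proof}

\section{Proofs}

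\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x,y\in\X$. The function $t\mapsto\norm{x+ty}^2$ is convex. By
$(2,D)$-smoothness, it becomes concave after subtracting
$D^2t^2\norm y^2$. Hence it is differentiable, and the norm has a
Gateaux derivative $J_x$, of norm one, at every $x\ne0$. Put $J_0=0$.
The map $(x,y)\mapsto J_x(y)$ is Borel. A concave function lies below
its tangent at $t=0$, so
\[
 \norm{x+y}^2\le\norm x^2+2\norm xJ_x(y)+D^2\norm y^2 .
\]
Together with \eqref{eq:linear}, this shows that
Theorem~\ref{thm:radial} applies to
\[
 R_k=\norm{M_k},\qquad \zeta_k=J_{M_{k-1}}(X_k),\qquad a_k=D\norm{X_k}.
\]
Dividing the resulting martingales by $D$, we get signings
$N^1,\dots,N^4$ which satisfy \eqref{eq:four}.

Use $U_0$ to choose an index $I$ uniformly from $\{1,2,3,4\}$, and let
$N=N^I$. Since $I$ is $\G_0$-measurable, $N$ is a signing. For $f$ as in
the statement, \eqref{eq:four} and Jensen's inequality give
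\[
 f(\norm{M_n})\le\E_U\max_if(D|N_n^i|)
 \le\sum_{i=1}^4\E_Uf(D|N^i_n|)=4\,\E_Uf(D|N_n|). \qedhere
\]
\end{proof}

In this construction $\zeta_k$ is an odd function of $X_k$. Hence, if
the differences of $M$ are conditionally symmetric, so are those of $N$,
and Theorem~\ref{thm:tails} also transfers bounds that require this
symmetry.

The passage from truncated first moments to log-concave tails is a known
device; see \cite{Pin98,Pan}. If $Q$ is a log-concave bound, then
$-\ln Q$ is convex, lower semicontinuous, nondecreasing and tends to
$+\infty$. It is therefore the supremum of its affine minorants of
positive slope. In other words, $Q$ is an infimum of functions
$\alpha\e^{-\mu y}$ with $\alpha,\mu>0$. So when we transfer a
log-concave bound, we may assume that it has this form.

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
Let $h=x-t$. For fixed $\omega$ and $n$, apply \eqref{eq:convex} to
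$f(r)=((r-b_n)/v_n-h)_+$, which is zero if $b_n=\infty$. Taking the
supremum over $n$, we get $(V-h)_+\le4\,\E_U(V'-h)_+$. Therefore
\[
 t\,\Pr(V\ge x)\le\E(V-h)_+\le4\,\E(V'-h)_+
 =4\int_{h}^\infty\Pr(V'\ge y)\,dy,
\]
which is \eqref{eq:integrated}. If $Q(y)=\alpha\e^{-\mu y}$, take
$t=1/\mu$. The right-hand side of \eqref{eq:integrated} is then at most
$4\e\,Q(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:banach}]
Assume (i), and let $\norm{X_k}\le a_k$ with $\sum_{k\le n}a_k^2>0$. By
the one-dimensional case of \eqref{eq:JS}, the log-concave bound
$Q(y)=\frac{4\e^3}9\Pr(Z_n\ge y)$ dominates $\Pr(|N_n|\ge y)$ for every
signing $N$. (For $y<0$ it exceeds one.) Thus (ii) holds with the
constant $c=\frac{2\e^3}9C(\X)$.

If (ii) holds with a constant $c$, then $c\ge1$, and integration of the
tails gives
\[
 \E\,\e^{\norm{M_n}}\le c\,\E\,\e^{|Z_n|}
 \le2c\exp\Bigl(\frac12\sum_{k=1}^na_k^2\Bigr).
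\]
This proves (iii), and also that
$K(\X)\le\frac{4\e^3}9C(\X)\le9\,C(\X)$.

Now assume (iii), and put $K=K(\X)$ and $L=\ln K$. A single step of norm
one shows that $L\ge1/2$. Let $M$ be any $\X$-valued martingale, and
suppose that $\Pr(|N_n|\ge y)\le Q(y)=\alpha\e^{-\mu y}$ for all $y$ and
all signings $N$. Set
\[
 \gamma=1+1/L,\qquad\lambda=\mu/\gamma .
\]
Take a majorant with $\Psi(0)\le K$ from Lemma~\ref{lem:majorant}, and
let $u_x$ be as in Lemma~\ref{lem:ode}. Use $U_k$ to generate a sign
$\eta_k$ with
\[
 \E_U\eta_k=c_k=\frac{u_{\lambda M_{k-1}}(X_k)}{\norm{X_k}}\in[-1,1],
\]
where $c_k=0$ if $X_k=0$. By \eqref{eq:linear} and the computation
\eqref{eq:mds}, $N_j=\sum_{k\le j}\norm{X_k}\eta_k$ defines a signing.
For fixed $\omega$ the signs are independent. Applying \eqref{eq:ode}
with $a=\lambda\norm{X_k}$ whenever $X_k\neq0$, we get
\begin{align*}
 \E_U\e^{\lambda N_n}
 &=\prod_{k=1}^n\bigl(\cosh(\lambda\norm{X_k})
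     +c_k\sinh(\lambda\norm{X_k})\bigr)\\
 &\ge\prod_{k=1}^n\frac{\Psi(\lambda M_k)}{\Psi(\lambda M_{k-1})}
 \ge\frac{\e^{\lambda\norm{M_n}}}{K}.
\end{align*}

This inequality holds for each $\omega$, which allows us to truncate
before integrating over $\Omega$. Fix $x\in\R$, and put
$W=K\e^{\lambda(N_n-x)}$ and $\theta=1/(L+1)$. On the event
$\{\norm{M_n}\ge x\}$ we have $\E_UW\ge1$, and so
$\E_U(W-\theta)_+\ge1-\theta$. On the other hand, for $w>0$,
\[
 \Pr(W\ge w)\le Q\bigl(x+\lambda^{-1}\ln(w/K)\bigr)
 =(K/w)^{\gamma}\,Q(x).
\]
Since $K^\gamma=\e K$, it follows that
\begin{align*}
 \Pr(\norm{M_n}\ge x)&\le\frac{\E(W-\theta)_+}{1-\theta}
 \le\frac{K^\gamma\,\theta^{1-\gamma}}{(\gamma-1)(1-\theta)}\,Q(x)\\
 &=\e K(L+1)^{1+1/L}\,Q(x).
\end{align*}
Finally $(L+1)^{1/L}\le\e$, so $C(\X)\le\e^2K(1+\ln K)$ and (i) holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
By Lemma~\ref{lem:majorant}, it is enough to exhibit a majorant with the
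stated value at the origin.

(a) Let $\ell:\R\to(-1,1)$ be the inverse of the odd function
$s\mapsto(p-2)s+\artanh s$. Then $0<\ell'\le1-\ell^2$, and
$(p-1)\ell(r)\le r$ for $r\ge0$. Moreover,
\[
 \int_0^\infty(1-\ell(r))\,dr
 =\int_0^1(1-s)\Bigl(p-2+\frac1{1-s^2}\Bigr)ds=\frac{p-2}2+\ln2 .
\]
Hence the even function $G(r)=2\e^{(p-2)/2}\exp\int_0^r\ell$ satisfies,
for $r\ge0$,
\[
 G(r)\ge\e^r,\qquad 0\le G''(r)\le G(r),\qquad
 0\le(p-1)G'(r)\le rG(r).
\]
The function $\Psi(x)=G(\norm x)$ is convex. Let $\norm y=1$ and
$r(t)=\norm{x+ty}$. If $r(t_0)=0$ for some $t_0$, then
$\psi(t)=G(t-t_0)$ and $\psi''\le\psi$. Otherwise, in real $L_p$,
H\"older's inequality gives
\[
 (r^p)''=p(p-1)\int|x+ty|^{p-2}y^2\le p(p-1)r^{p-2},
\]
that is, $rr''\le(p-1)(1-r'^2)$. As $|r'|\le1$, we obtain
\[
 \psi''=G''(r)r'^2+G'(r)r''\le G(r)r'^2+G(r)(1-r'^2)=\psi .
\]
This argument involves only the real span of $x$ and $y$. By a theorem
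of Hein\"avaara \cite[Corollary 1.5]{Hei}, the real span of any two
elements of the Schatten $p$-class is isometric to a subspace of real
$L_p$. So the argument covers the Schatten class too. It also covers
complex $L_p$, which embeds isometrically into real $L_p$.

(b) Let $d\le d'$. As in \cite{Tro}, we use the trace exponential of the
dilation
$H(A)=\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$.
With $\sigma_i(A)$ denoting the singular values, put
\[
 \Psi(A)=\tr\e^{H(A)}-(d'-d)=2\sum_{i=1}^d\cosh\sigma_i(A).
\]
Then $\Psi(A)\ge\e^{\norm A}$ and $\Psi(0)=2d$. Let $\norm B=1$, and
write $\Gamma=H(B)$ in an orthonormal eigenbasis of $H(A)$, with
eigenvalues $h_i$. The second derivative of $\Psi$ at $A$ in the
direction $B$ is
\[
 \sum_{i,j}|\Gamma_{ij}|^2\int_0^1\e^{sh_i+(1-s)h_j}\,ds .
\]
It is nonnegative, and by convexity of the exponential it is at most
$\tr(\Gamma^2\e^{H(A)})$. This trace equals
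$\tr(\Gamma^2\cosh H(A))$, because $\Gamma^2$ is block diagonal and the
diagonal blocks of $\sinh H(A)$ vanish. Now $0\le\Gamma^2\le I$ and
$\Gamma^2$ has rank at most $2d$. So the trace does not exceed the sum
of the $2d$ largest eigenvalues of $\cosh H(A)$, which is $\Psi(A)$.

(c) We smooth the norm by a random perturbation, a device familiar from
online learning \cite{KV}. Let $\Theta$ have density $\rho(z)$
proportional to $\e^{-\norm z}$, and put $\phi(x)=\E\norm{x+\Theta}$.
This function is convex, and $\phi(x)\ge\norm x$ because $\E\Theta=0$.
Also $\phi(0)=d$, because $\norm\Theta$ has the gamma distribution with
shape $d$.

Fix a unit vector $y$, and let $g$ be the derivative of the norm in the
direction $y$. It exists almost everywhere, is odd, and satisfies
$|g|\le1$ and $\partial_y\rho=-g\rho$. Therefore
\begin{align*}
 c:=\partial_y\phi(x)&=\E\,g(x+\Theta)=\int g(z)\rho(z-x)\,dz,\\
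 \partial_y^2\phi(x)&=\E\,g(x+\Theta)g(\Theta).
\end{align*}
Let $s=\sgn c$. Since $\E\,g(\Theta)=0$,
\[
 \partial_y^2\phi(x)=\E\bigl(g(x+\Theta)-s\bigr)g(\Theta)
 \le\E\,|g(x+\Theta)-s|=1-|c|\le1-c^2 .
\]
Thus $\Psi=\e^\phi$ satisfies
$\partial_y^2\Psi=(\partial_y^2\phi+c^2)\Psi\le\Psi$. It is a majorant
with $\Psi(0)=\e^d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bentkus}]
Bentkus \cite[Theorem 1.1]{Ben04} proved that a real martingale $N$ with
differences at most $b$ and conditional variances at most $s_k^2$
satisfies $\Pr(N_n\ge y)\le\frac{\e^2}2Q^\circ(y)$ for all $y\in\R$. If
$N$ is a signing of $M$, this applies to both $N$ and $-N$, so
$\Pr(|N_n|\ge y)\le\e^2Q^\circ(y)$. The function $\e^2Q^\circ$ is a
log-concave bound. The first inequality of the corollary follows from
Theorem~\ref{thm:tails} with $b_n=0$, $v_n=D$ and $b_k=\infty$ for
$k\ne n$. The second follows from Theorem~\ref{thm:banach}.
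\end{proof}

\begin{thebibliography}{DLP13}

\bibitem[Ben04]{Ben04}
V.~Bentkus, \emph{On Hoeffding's inequalities},
Ann. Probab. \textbf{32} (2004), 1650--1673.

\bibitem[Bur84]{Bur}
D.~L. Burkholder, \emph{Boundary value problems and sharp inequalities
for martingale transforms}, Ann. Probab. \textbf{12} (1984), 647--702.

\bibitem[DLP13]{DLP}
J.~Ding, J.~R. Lee and Y.~Peres, \emph{Markov type and threshold
embeddings}, Geom. Funct. Anal. \textbf{23} (2013), 1207--1229.

\bibitem[Hay05]{Hay}
T.~P. Hayes, \emph{A large-deviation inequality for vector-valued
martingales}, manuscript, 2005.

\bibitem[Hei23]{Hei}
O.~Hein\"avaara, \emph{Tracial joint spectral measures},
arXiv:2310.03227.

\bibitem[J\v{S}26]{JS}
T.~Ju\v{s}kevi\v{c}ius and M.~\v{S}ileikis, \emph{Concentration
inequalities for vector-valued martingales}, arXiv:2610.31449.

\bibitem[KV05]{KV}
A.~Kalai and S.~Vempala, \emph{Efficient algorithms for online decision
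problems}, J. Comput. System Sci. \textbf{71} (2005), 291--307.

\bibitem[KS91]{KS}
O.~Kallenberg and R.~Sztencel, \emph{Some dimension-free features of
vector-valued martingales}, Probab. Theory Related Fields \textbf{88}
(1991), 215--247.

\bibitem[KW92]{KW}
S.~Kwapie\'n and W.~A. Woyczy\'nski, \emph{Random series and stochastic
integrals: single and multiple}, Birkh\"auser, 1992.

\bibitem[Luo19]{Luo}
S.~Luo, \emph{On Azuma-type inequalities for Banach space-valued
martingales}, arXiv:1910.04447.

\bibitem[Pan03]{Pan}
D.~Panchenko, \emph{Symmetrization approach to concentration
inequalities for empirical processes}, Ann. Probab. \textbf{31} (2003),
2068--2081.

\bibitem[Pin94]{Pin94}
I.~Pinelis, \emph{Optimum bounds for the distributions of martingales in
Banach spaces}, Ann. Probab. \textbf{22} (1994), 1679--1706.

\bibitem[Pin98]{Pin98}
I.~Pinelis, \emph{Optimal tail comparison based on comparison of
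moments}, High Dimensional Probability, Progr. Probab. \textbf{43},
Birkh\"auser, 1998, 297--314.

\bibitem[RS15]{RS}
A.~Rakhlin and K.~Sridharan, \emph{On equivalence of martingale tail
bounds and deterministic regret inequalities}, arXiv:1510.03925.

\bibitem[Tro12]{Tro}
J.~A. Tropp, \emph{User-friendly tail bounds for sums of random
matrices}, Found. Comput. Math. \textbf{12} (2012), 389--434.

\end{thebibliography}
\end{document}
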